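# Reinforcement Learning in the Time of One Episode via Transfer between Staggered Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly agents that share their observations can learn a Markov decision process for all tasks at once. For horizon $H$, polynomially many agents with synchronized episodes are known to need about $H$ episodes, that is, about $H^2$ steps. We show that for any fixed $\eta>0$, already $(1+\eta)H$ steps suffice if the agents may start at different times. The result does not depend on the number of states. It holds for every model class of bounded coverability $C$, including low-rank and block MDPs with unknown representation. More precisely, $\aleph$ agents need $H+O(H\log C/\log\aleph)$ steps, and the second term cannot be improved. The same bound holds, and is tight, for classes of small eluder dimension, whose coverability may be exponential. For these classes we also derive a bound on the mutual regret.

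## 1 Introduction

Experience collected for one task can be reused for any other task in the same environment. Tuynman and Ortner [1] proposed to quantify this kind of transfer in reinforcement learning (RL) by letting $\aleph$ agents learn different tasks simultaneously while sharing their observations. In their analysis, the regret an agent suffers for not knowing the transition probabilities decreases like $1/\sqrt{\aleph}$.

Such a gain cannot continue indefinitely, as exploration is partly sequential. To observe a remote part of the environment one has to get there, and to get there one has to know the parts on the way. The question is how much of the learning time remains when samples are plentiful.

### 1.1 Learning Time in a Multi-Agent Setting

For episodes of length $H$, the accepted answer is that about $H$ episodes remain: the agents learn one layer of the environment, start again, and learn the next. The respective lower bounds assume, however, that all agents move in lockstep.

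We let the agents share observations after every step, as in [1], and allow them to wait before they start. An agent that has started cannot pause, turn back, or be copied. Still, it can profit from what the agents just ahead of it have seen. We show that this removes almost all of the sequential cost of exploration.

### 1.2 Related Work

Linear speed-ups in *concurrent RL* go back to Guo and Brunskill [2], and Dimakopoulou and Van Roy [3] study coordinated exploration with real-time sharing. For agents with different known rewards in a tabular episodic MDP, Woo, Joshi and Chi [4] obtain the optimal leading term of the mutual regret. Their bound has an additive term $\aleph SAH^2$, with $S$ states per layer, which does not profit from sharing.

Work on *batched* or *deployment-efficient RL* counts synchronized rounds. About $H$ rounds are necessary and sufficient in tabular and linear MDPs [5, 6, 7]. In particular, Zhang et al. [6] give a lower bound of order $H/\log_A K$ rounds for $K$ episodes in total. Staggering the episodes of parallel environments has been studied empirically [8], with the different aim of stabilizing policy gradient methods.

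The closest work concerns *collective graph exploration*. Dereniowski et al. [9] show that, for $c>1$, a team of $Dn^c$ agents explores a graph with $n$ vertices and radius $D$ in $D(1+\frac1{c-1}+o(1))$ steps, and they give a nearly matching lower bound. We take from them the idea of starting a new group of agents at every step. Their agents split along a tree of discovered paths according to numbers of leaves. With random transitions no such tree is available, since the best way to reach one layer need not extend a good way to reach the previous one. Moreover, in a large state space no state may ever be seen twice.

For *large state spaces* we use coverability [10, 11] and a weighted form of the generalized eluder dimension [12, 13]. Learning for all tasks at once is the reward-free problem of [14]. We also borrow maximum likelihood estimation of the model [15], clipping of occupancy measures to the available data [16], and, for the regret bound, optimistic maximum likelihood [17].

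### 1.3 Contributions and Outline

Our main result (Theorem 1) is that polynomially many agents learn any MDP of bounded coverability in $(1+\eta)H$ steps. Since it takes $H$ steps to see the last layer at all, the leading constant is optimal. Theorem 2 extends the time bound to classes of small eluder dimension, Theorem 3 turns it into a bound on the mutual regret, and Theorem 4 gives matching lower bounds on the time. The main new tool is Lemma 1, which steers a population of agents so that a data processing inequality holds for all possible routes simultaneously.

Section 2 collects preliminaries and Section 3 defines the multi-agent setting. Section 4 presents the algorithm and the bounds, which are discussed in Section 5. Section 6 lists open questions. All proofs are in the appendix.

## 2 MDP Preliminaries

**Definition 1.** An *episodic MDP* of horizon $H$ has finite disjoint layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$ and a set $\mathcal A$ of $A$ actions. Playing the pair $x=(s,a)$ with $s\in\mathcal S_h$, $h\le H$, leads to a state of $\mathcal S_{h+1}$ drawn from $p(\cdot\mid x)$. We call $p$ the *model*.

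Let $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, $S=|\mathcal S|$ and $\mathcal X=\mathcal S\times\mathcal A$. Policies may be randomized and history dependent, while a *rule* assigns to each state a distribution over actions. We write $P^\pi_p$ for the law of an episode under policy $\pi$, and $P^\pi_p(x)$ for the probability that $x$ is played.

For nonnegative vectors, $|u|$ is the total mass, $u(G)$ the mass of a set $G$, and $u\wedge v$ the pointwise minimum. For $u$ on $\mathcal X$, let $up$ be the vector $\sum_x u(x)p(\cdot\mid x)$ restricted to $\mathcal S$. We use $\mathrm{KL}(u\|v)=\sum_i u_i\log(u_i/v_i)$ also for unnormalized vectors. By the log-sum inequality [18], merging coordinates does not increase $\mathrm{KL}$, and
$$\mathrm{KL}(u+u'\|v+v')\le \mathrm{KL}(u\|v)+\mathrm{KL}(u'\|v'). \tag{1}$$
Total variation distance is denoted by $\mathrm{TV}$.

### 2.1 Assumptions and Coverability

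The agents know a finite class $\mathcal P$ of models that contains the true model $p$.

**Definition 2.** Let $\beta_p(x)=\max_\pi P^\pi_p(x)$. The *coverability* of $p$ is $\sum_x\beta_p(x)$.

Throughout, $C$ is a known bound on the coverability of the true model. Discarding models if necessary, it holds for all of $\mathcal P$. Coverability always lies between $H$ and $SA$.

If the transition matrix of each layer has rank at most $k$, one can take $C=HkA$ regardless of the number of states. Indeed, the state distributions of a layer then span a space of dimension at most $k$, so each of them is dominated by the sum of a barycentric spanner. This covers low-rank MDPs with unknown features and block MDPs with unknown decoder.

Some classes are easy to learn although their coverability is huge. Let $\mathcal G$ be the set of functions $x\mapsto \mathrm{TV}(p'(\cdot\mid x),p''(\cdot\mid x))$ with $p',p''\in\mathcal P$.

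**Definition 3.** The class $\mathcal P$ has *eluder dimension* at most $d\ge1$ if for all $\lambda\in(0,1]$ and all nonnegative vectors $u_1,\dots,u_n$ on $\mathcal X$ with $\sum_i|u_i|\le1$,
$$\sum_{i=1}^n\sum_x u_i(x)\,\max_{g\in\mathcal G}\frac{g(x)^2}{\lambda+\sum_{j\le i}\langle u_j,g^2\rangle}\;\le\; d\log\frac{e}{\lambda}.$$

For example, one can always take $d=SA$, as the maximum is at most $1/(\lambda+\sum_{j\le i}u_j(x))$. Applying this argument to each factor gives $d=kN$ for factored MDPs with $k$ state variables and $N$ rows in all conditional probability tables.

### 2.2 The Learning Goal

A *task* is a known function that assigns to each transition a reward in $[0,1]$. An unknown reward common to all agents can be treated as part of the next state.

**Definition 4.** A model $\hat p$ is *$\varepsilon$-accurate* for $p$ if $\mathrm{TV}(P^\pi_p,P^\pi_{\hat p})\le\varepsilon$ for every policy $\pi$.

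Planning in an $\varepsilon$-accurate model loses at most $2\varepsilon H$ per episode, for every task simultaneously.

## 3 Transfer between Staggered Agents

There are $\aleph$ agents acting in independent copies of the same MDP, all initially in $s_1$. At each step, an agent in $s_1$ either waits, with reward $0$, or starts an episode by playing an action. An agent that is under way has to play an action at every step, and after $H$ actions it is back in $s_1$. All observed transitions are available to all agents at the next step. The *learning time* is the number of steps until the agents output an $\varepsilon$-accurate model.

If agent $\alpha$ has a task with optimal episode value $V^{*,\alpha}$, its optimal average reward is $\rho^{*,\alpha}=V^{*,\alpha}/H$. Writing $r^\alpha_t$ for its reward at step $t$, the *mutual regret* [1] after $T$ steps is
$$R^{\rm m}_T=\sum_\alpha\Big(T\rho^{*,\alpha}-\sum_{t=1}^T r^\alpha_t\Big).$$
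Unlike [1], we take the individual tasks to be known, since an unknown private reward has to be sampled by its owner regardless of the number of agents.

## 4 Time and Regret Bounds for Multi-Agent Learning

### 4.1 Exploration with Staggered Starts

The agents have to choose their early actions before it is known which routes will matter later. We describe a route as a flow.

A *flow* $(f,\phi)$ consists of numbers $f(x,s')\ge0$ and $\phi(x)\ge0$, for $x\in\mathcal X$ and $s'\in\mathcal S$ in the layer following that of $x$. With $f(x)=\sum_{s'}f(x,s')$, we require for all $s\in\mathcal S$ that
$$\mu(s):=\mathbb 1\{s=s_1\}+\sum_x f(x,s)=\sum_a\big(f(s,a)+\phi(s,a)\big).$$
Thus one unit of mass starts in $s_1$, moves along $f$, and stops at a pair distributed according to $\phi$. In particular $|\phi|=1$ and $|\mu|\le H$. The deviation of $f$ from a model $\hat p$ is
$$I(f;\hat p)=\sum_{x,s'}f(x,s')\log\frac{f(x,s')}{f(x)\,\hat p(s'\mid x)}.$$

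In the following lemma, $\nu$ describes where the agents currently are, and the capacity $c(x)$ is the mass for which we trust $\hat p$ at $x$.

**Lemma 1.** *Let $\hat p$ be a model, let $\nu\ge0$ be a vector on $\mathcal S$ with $|\nu|\le3H$, and let $c,w\ge0$ be vectors on $\mathcal X$ with $|w|\le1$. For a rule $\pi$ put*
$$z^\pi(s,a)=\nu(s)\pi(a\mid s),\qquad \nu^\pi=\mathbb 1_{s_1}+(z^\pi\wedge c)\,\hat p .$$
*There is a single rule $\pi$ such that every flow with $f(x)\le c(x)/(3H)$ for all $x$ satisfies*
$$\mathrm{KL}(\mu\|\nu^\pi)+\mathrm{KL}(\phi\|z^\pi)\;\le\;\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\phi\|w)+I(f;\hat p)+2 .$$

So whenever few agents are at the end of a trusted route, the population moves closer to that route in relative entropy.

Given $\varepsilon,\delta\in(0,1)$, the algorithm uses the parameters
$$L=\log\frac{2|\mathcal P|}{\delta},\qquad b=\Big(\frac{\aleph}{L}\Big)^{1/30},\qquad W=H+\Big\lfloor H\,\frac{\log(20C/\varepsilon)}{\log b}\Big\rfloor. \tag{2}$$
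At step $t$ all agents under way use the same rule $\pi_t$. We define a vector $\omega_t$ on $\mathcal X$ that describes their distribution. On layer $h\le\min\{t,H\}$, it is the law under $p$ of the $h$-th pair of an independent episode that uses the fixed rules $\pi_{t-h+1},\dots,\pi_t$ in turn. On the other layers it is zero. The vector $\hat\omega_t$ is defined in the same way with the estimate $\hat p_{t+1}$ in place of $p$.

> **Algorithm 1: Staggered exploration**
>
> 1. Fix $\hat p_1\in\mathcal P$. Set $\nu_1=\mathbb 1_{s_1}$, $c_1=0$ and $w_1=\beta_{\hat p_1}/C$.
> 2. For $t=1,\dots,W$ execute lines 3–8.
> 3. Start a group of $\lfloor\aleph/W\rfloor$ agents that have not been used yet.
> 4. Let $\pi_t$ be the rule of Lemma 1 for $\hat p_t,\nu_t,c_t,w_t$, and put $z_t(s,a)=\nu_t(s)\pi_t(a\mid s)$.
> 5. Let each agent under way draw its action independently from $\pi_t$.
> 6. Let $\hat p_{t+1}\in\mathcal P$ maximize the likelihood of all transitions observed so far.
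> 7. Set $\nu_{t+1}=\mathbb 1_{s_1}+(z_t\wedge c_t)\,\hat p_t+\frac1H\, z_t\,\hat p_{t+1}$.
> 8. Set $c_{t+1}=c_t+b^8\hat\omega_t$ and $w_{t+1}=\beta_{\hat p_{t+1}}/C$.
> 9. Output $\hat p_{W+1}$.

Ties are broken deterministically. The *nominal population* $\nu_t$ has mass at most $(1+1/H)^{h-1}$ on layer $h$. Hence $|\nu_t|\le eH$, and Lemma 1 applies. The last term in line 7 keeps track of agents that have just passed through unexplored territory, so that they can go on exploring.

### 4.2 Upper Bounds

**Theorem 1.** *If $b\ge20C/\varepsilon$, then with probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-accurate model after*
$$W\;\le\;H+30H\,\frac{\log(20C/\varepsilon)}{\log(\aleph/L)}$$
*steps.*

**Corollary 1.** *For every $\eta\in(0,1]$, any $\aleph\ge(20C/\varepsilon)^{30/\eta}\log(2|\mathcal P|/\delta)$ agents find $2\varepsilon H$-optimal policies for all tasks within $(1+\eta)H$ steps, with probability at least $1-\delta$.*

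Finiteness of $\mathcal P$ is not essential. An infinite class can be replaced by a subset that approximates each model within total variation $\gamma$ at every pair. By coupling, this adds $\aleph H\gamma$ to the failure probability and $H\gamma$ to the error. In particular, the corollary applies to all tabular MDPs, with $\log|\mathcal P|$ polynomial in their size.

For classes of small eluder dimension, far fewer than $C$ agents suffice. Let $G_t$ be the set of pairs $x$ with
$$g(x)^2\le b^8\big(b^{-28}+\langle\hat\omega_t,g^2\rangle/H\big)\quad\text{for all }g\in\mathcal G, \tag{3}$$
and replace line 8 by
$$c_{t+1}=b\,\mathbb 1_{G_1\cup\dots\cup G_t},\qquad w_{t+1}=\frac{\beta_{\hat p_{t+1}}}{2C}+\frac{z_t\mathbb 1_{G_t^c}}{2\max\{b^{-6},z_t(G_t^c)\}}. \tag{4}$$

**Theorem 2.** *Let $\mathcal P$ have eluder dimension at most $d$. If $b\ge20dW/\varepsilon$, the conclusion of Theorem 1 holds for Algorithm 1 with modification (4).*

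Here the required number of agents is polynomial in $d$, $H$, $1/\varepsilon$, $L$ and $\log C$. Following the exploration by optimistic learning gives the next result.

**Theorem 3.** *Let $T\ge2$ and assume the conditions of Theorem 2 for $\delta=1/T$ and $\varepsilon=1/(4d\log(\aleph T))$. There is an algorithm that for arbitrary tasks achieves*
$$\mathbb E\,R^{\rm m}_T\;\le\;\aleph\,(W+5H)+7\sqrt{H^3d\,\aleph T\,L\log(\aleph T)} .$$
*If also $b\ge C$, the first term is at most $8\aleph H$.*

### 4.3 Lower Bounds

**Theorem 4.** *Let $\varepsilon<1/2$. Suppose that $\aleph$ agents output an $\varepsilon$-accurate model after $W$ steps with probability at least $2/3$, for every $p\in\mathcal P$.*

*(i) For each $A\ge2$ there is a class with $C\le2HA$ and $|\mathcal P|=A^H$ for which*
$$W\ge H+\Big\lfloor\frac{H-1}{\lceil\log_A(4\aleph H)\rceil}\Big\rfloor .$$
*If waiting is not allowed, the second term can be multiplied by $H$.*

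*(ii) For each $1\le k\le H/3$ there is a class with two actions, $C\le2^{k+2}H$, $d\le k$ and $|\mathcal P|=2^k$ for which*
$$W\ge\frac H3\Big\lfloor\frac{k-1}{\lceil\log_2(4\aleph H)\rceil}\Big\rfloor .$$

The statement without waiting is essentially the known batch lower bound [6] and is included for comparison.

## 5 Discussion

Fix $\varepsilon<1/2$ and $\delta\le1/3$. For $\aleph\ge C\ge4H^2$, Theorem 4(i) with $A=\lfloor C/2H\rfloor$ shows that the excess time $H\log C/\log\aleph$ in Theorem 1 is of the right order, up to rounding. Part (ii) shows the same for Theorem 2 when $\log C$ lies between a large multiple of $\log\aleph$ and a small multiple of $H$. In both regimes the worst-case learning time is therefore
$$H+\Theta\Big(H\,\frac{\log C}{\log\aleph}\Big).$$

This separates two aspects of transfer. The number of agents needed is governed by the statistical complexity of the class. The time needed is governed by $\log C$, which bounds how much information a state can carry about earlier decisions of the agent. A single agent learns the class in part (ii) in at most $k$ episodes. Yet polynomially many agents gain only a logarithmic factor, because an agent under way is committed to too many past choices.

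In terms of regret, the part that sharing does not reduce is at most $8H$ per agent in Theorem 3 when $b\ge C$. This compares with $SAH^2$ in [4]. On the other hand, [4] needs neither waiting nor many agents and has a better square-root term.

Algorithm 1 uses one trajectory per agent. By adding a step counter to the state, Theorems 1 and 2 thus also apply to the first $H$ steps of an MDP without resets, provided that agents can delay their start.

We have not optimized the exponent $30$. The rule of Lemma 1 solves a convex-concave problem of size polynomial in $S$ and $A$, and we claim no computational efficiency for large state spaces.

## 6 Open Questions and Future Work

It is open whether $O(H)$ steps can be achieved with a number of agents close to the sample complexity of a single agent. Our approach also relies on a model of the transition probabilities, and it would be interesting to know whether a class of value functions is enough. Finally, we do not know whether Theorem 3 holds under bounded coverability alone.

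## Appendix A: Proof of Lemma 1

We may restrict attention to flows for which the right-hand side is finite. That is, $\mu$, $\phi$ and $f(x,\cdot)$ are supported in the supports of $\nu$, $w$ and $\hat p(\cdot\mid x)$, respectively. Together with the capacity constraint this defines a polytope $\mathcal F$, which we may assume nonempty. Let $\Pi$ be the set of rules with all probabilities at least $1/((H+1)A)$.

The claim is that some $\pi$ satisfies $F(\pi;f,\phi)\le2$ on all of $\mathcal F$, where
$$F(\pi;f,\phi)=\sum_s\mu(s)\log\frac{\nu(s)}{\nu^\pi(s)}+\sum_x\phi(x)\log\frac{w(x)}{z^\pi(x)}-I(f;\hat p).$$
This function is finite and continuous on $\Pi\times\mathcal F$. It is convex in $\pi$, as $\nu^\pi(s)$ and $z^\pi(x)$ are concave in $\pi$. It is concave in the flow, as the two sums are linear and $I$ is convex. By the minimax theorem for continuous convex-concave functions on compact convex sets [19], it suffices to find a suitable rule for each flow separately.

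Given a flow, let $\pi$ play $a$ in $s$ with probability
$$\frac{H}{H+1}\cdot\frac{f(s,a)+\phi(s,a)}{\mu(s)}+\frac1{(H+1)A},$$
and let it be uniform where $\mu(s)=0$. Put $\theta(s)=\frac H{H+1}\min\{\nu(s)/\mu(s),3H\}$. For $x=(s,a)$ with $\mu(s)>0$ we then have
$$(z^\pi\wedge c)(x)\ge\theta(s)f(x),\qquad z^\pi(x)\ge\theta(s)\phi(x).$$
Since $\mu(s_1)=\nu^\pi(s_1)=1$, the log-sum inequality at the other states gives
$$\mathrm{KL}(\mu\|\nu^\pi)\le\sum_{x,s'}f(x,s')\log\frac{f(x,s')}{(z^\pi\wedge c)(x)\,\hat p(s'\mid x)}\le I(f;\hat p)-\sum_{s,a}f(s,a)\log\theta(s).$$
Also $\mathrm{KL}(\phi\|z^\pi)\le-\sum_{s,a}\phi(s,a)\log\theta(s)$. The sum of the two bounds is $I(f;\hat p)-\sum_s\mu(s)\log\theta(s)$, and
$$-\sum_s\mu(s)\log\theta(s)=\mathrm{KL}(\mu\|\nu)+|\mu|\log\Big(1+\frac1H\Big)+\sum_s\mu(s)\log_+\frac{\nu(s)}{3H\mu(s)} .$$
The last two terms are each at most $1$, because $|\mu|\le H$, $\log_+y\le y$ and $|\nu|\le3H$. Finally, $\mathrm{KL}(\phi\|w)\ge0$ as $|w|\le1=|\phi|$. Hence $F\le2$. ∎

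## Appendix B: Proof of Theorem 1

The assumption gives $W\le2H\le2C$, so that
$$b\ge10W/\varepsilon. \tag{5}$$
Let $\xi=b^{-14}$ and $g_t(x)=\mathrm{TV}(\hat p_t(\cdot\mid x),p(\cdot\mid x))$.

### B.1 Estimation Error

We write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which is at least $\mathrm{TV}(P,Q)$. Let $u,u'$ be distributions on $\mathcal X$, let $p'$ be a model, and let $g(x)=\mathrm{TV}(p(\cdot\mid x),p'(\cdot\mid x))$. The triangle inequality and $\mathrm{Hel}(u,u')\le\mathrm{Hel}(u\otimes p,u'\otimes p')$ yield
$$\langle u,g^2\rangle^{1/2}\le\mathrm{Hel}(u\otimes p,u\otimes p')\le2\,\mathrm{Hel}(u\otimes p,u'\otimes p'). \tag{6}$$

**Lemma 2.** *With probability at least $1-\delta$, for all $i<t\le W+1$,*
$$\big|(\omega_i-\hat\omega_i)_+\big|\le H\xi,\qquad\langle\omega_i,g_t^2\rangle\le4H\xi^2,\qquad\langle\hat\omega_i,g_t^2\rangle\le9H\xi^2 .$$

*Proof.* Give each agent an independent random seed that generates its actions and transitions under any sequence of rules. The rules $\pi_1,\dots,\pi_t$ are determined by $\hat p_2,\dots,\hat p_t$, so there are at most $|\mathcal P|^{t-1}$ possible sequences.

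Fix one such sequence and a model $p'$. Under the fixed sequence, the trajectories of the agents up to step $t$ are independent. If $\Lambda$ is the likelihood ratio of $p'$ to $p$, then
$$\Pr(\Lambda\ge1)\le\mathbb E\sqrt\Lambda=\prod_\alpha\big(1-\tfrac12\mathrm{Hel}_\alpha^2\big),$$
where $\mathrm{Hel}_\alpha$ is the distance between the laws of the trajectory of $\alpha$ under $p$ and $p'$. Each group has at least $\aleph/(2W)$ agents. So if the distance exceeds $\xi$ for some group, the probability is at most $\exp(-\aleph\xi^2/(4W))\le e^{-WL}$ by (5). We take a union bound over the at most $W|\mathcal P|^W\le\delta e^{WL}$ choices of $t$, the sequence and $p'$.

Thus, with probability at least $1-\delta$, after every step the trajectory laws of each group under $p$ and under the current estimate are within Hellinger distance $\xi$. On each layer this gives $\mathrm{Hel}(\omega_i,\hat\omega_i)\le\xi$, and $\langle\omega_i,g_t^2\rangle^{1/2}\le2\xi$ by (6). As $g_t\le1$, the triangle inequality gives $\langle\hat\omega_i,g_t^2\rangle^{1/2}\le3\xi$ on each layer. Summing over the layers completes the proof. ∎

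From now on we fix a run for which Lemma 2 holds.

### B.2 Explored Pairs

We need sets $G_1,\dots,G_W\subseteq\mathcal X$ with the following properties, where $G_{<t}=\bigcup_{i<t}G_i$. The first two are required for $t\le W+1$ and the others for $t\le W$.

- **(a)** $c_t\ge b\,\beta_p$ on $G_{<t}$.
- **(b)** $\sum_{x\in G_{<t}}P^\pi_p(x)g_t(x)\le b^{-8}$ for every policy $\pi$.
- **(c)** $\langle z_t\wedge c_t,g_t\rangle\le b^{-8}$.
- **(d)** $\omega_t(G_t^c)\le b^{-6}/4$.

For Theorem 1, take $G_t=\{x:(\omega_t\wedge\hat\omega_t)(x)\ge b^{-7}\beta_p(x)\}$. Property (a) follows from line 8. By Cauchy–Schwarz and Lemma 2, the sums in (b) and (c) are at most
$$\big(H\cdot b^7W\cdot4H\xi^2\big)^{1/2}\quad\text{and}\quad\big(3H\cdot b^8W\cdot9H\xi^2\big)^{1/2},$$
respectively. Both are below $b^{-8}$ by (5). Finally, $\omega_t(G_t^c)\le Cb^{-7}+H\xi\le b^{-6}/4$, which is (d).

The next two subsections use only (5), Lemma 2 and properties (a)–(d).

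### B.3 The Nominal Population

**Lemma 3.** *For all $t\le W$ we have $z_t(G_t^c)\le b^{-6}$.*

*Proof.* Let $\gamma_h=(1+1/H)^{h-1}\le3$, and let $y_t(h)$ be the mass of $(z_t-\gamma_h\omega_t)_+$ on layer $h$. Both vectors use the rule $\pi_t$, so $y_t(h)$ can equally be computed from their state marginals. We have $y_t(1)=0$ and $y_1(h)=0$.

On layer $h$ write $z_t\le\gamma_h\omega_t+v$ with $v\ge0$ and $|v|=y_t(h)$. On layer $h+1$ this gives
$$(z_t\wedge c_t)\hat p_t\le\gamma_h\,\omega_tp+vp+(z_t\wedge c_t)(\hat p_t-p)_+,$$
$$z_t\hat p_{t+1}\le\gamma_h\,\omega_tp+v\hat p_{t+1}+3\,\omega_t(\hat p_{t+1}-p)_+ .$$
On that layer, $\omega_tp$ is the state marginal of $\omega_{t+1}$. Line 7 therefore yields
$$y_{t+1}(h+1)\le(1+1/H)\,y_t(h)+\zeta_t(h),$$
where by (c) and Lemma 2 the error terms $\zeta_t(h)\ge0$ satisfy
$$\sum_h\zeta_t(h)\le\langle z_t\wedge c_t,g_t\rangle+\tfrac3H\langle\omega_t,g_{t+1}\rangle\le b^{-8}+6\xi\le2b^{-8}.$$
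Unrolling the recursion involves at most $H$ earlier steps and factors of at most $3$. Hence $\sum_hy_t(h)\le6Hb^{-8}\le b^{-7}$. By (d), $z_t(G_t^c)\le3\omega_t(G_t^c)+b^{-7}\le b^{-6}$. ∎

### B.4 Following a Fixed Policy

Assume that the output is not $\varepsilon$-accurate, and let $\pi^*$ be a policy that witnesses this. Draw an episode $x_1,\dots,x_H,s_{H+1}$ from $P=P_p^{\pi^*}$, where $x_h=(s_h,a_h)$. We move a pointer along this episode. Set $J_1=1$, and let
$$J_{t+1}=\begin{cases}J_t+1&\text{if }J_t\le H\text{ and }x_{J_t}\in G_t,\\ J_t&\text{otherwise.}\end{cases}$$
The event $\{J_t\le h\}$ is determined by $x_1,\dots,x_h$. Let $\tau_t$ be the episode truncated after the pair $x_{J_t}$, or the whole episode if $J_t=H+1$. Let $P_t$ and $\hat P_t$ be the laws of $\tau_t$ when $\pi^*$ is run in $p$ and in $\hat p_t$, respectively.

All transitions within $\tau_t$ start in $G_{<t}$. Coupling them one by one and using (b) gives $\mathrm{TV}(P_t,\hat P_t)\le b^{-8}$. Hence the event $\hat P_t(\tau_t)<P_t(\tau_t)/2$ has $P$-probability at most $2b^{-8}$, and probability zero for $t=1$. Define
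$$E=\big\{J_{W+1}\le H,\ \text{and}\ \hat P_t(\tau_t)\ge P_t(\tau_t)/2\text{ for all }t\le W+1\big\}.$$
The same coupling for $t=W+1$ shows that
$$\varepsilon<\mathrm{TV}\big(P^{\pi^*}_p,P^{\pi^*}_{\hat p_{W+1}}\big)\le P(J_{W+1}\le H)+b^{-8}\le P(E)+(2W+1)b^{-8}.$$
So $P(E)\ge\varepsilon/2$ by (5). Let $Q=P(\cdot\mid E)$. The law $Q_t$ of $\tau_t$ under $Q$ satisfies
$$Q_t\le(2/\varepsilon)P_t\quad\text{and}\quad Q_t\le(4/\varepsilon)\hat P_t. \tag{7}$$

Under $Q$ the pointer never passes layer $H$. We therefore obtain flows $(f_t,\phi_t)$, with state masses $\mu_t$, by setting
$$f_t(x,s')=Q\big((x_h,s_{h+1})=(x,s')\text{ for some }h<J_t\big),\qquad\phi_t(x)=Q(x_{J_t}=x).$$
Split $\phi_t$ into the advancing part $\phi_t^+=\phi_t\mathbb 1_{G_t}$ and the halted part $\phi_t^-=\phi_t\mathbb 1_{G_t^c}$. As the pointer advances at most $H-1$ times,
$$\sum_{t=1}^W|\phi_t^+|\le H-1,\qquad\sum_{t=1}^W|\phi_t^-|\ge W-H+1. \tag{8}$$
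The increment $f_t^+=f_{t+1}-f_t$ has marginals $\phi_t^+$ and $\mu_{t+1}-\mu_t$.

By (7), (a) and (5),
$$f_t(x)\le\frac2\varepsilon\,\beta_p(x)\mathbb 1_{G_{<t}}(x)\le\frac{c_t(x)}{3H},\qquad\phi_t\le\frac4\varepsilon\,\beta_{\hat p_t}. \tag{9}$$
Next, (7) and the chain rule for relative entropy give
$$\log\frac4\varepsilon\ge\mathrm{KL}(Q_t\|\hat P_t)\ge\sum_h\mathbb E_Q\Big[\mathbb 1\{h<J_t\}\,\mathrm{KL}\big(Q(s_{h+1}=\cdot\mid x_1,\dots,x_h)\,\big\|\,\hat p_t(\cdot\mid x_h)\big)\Big].$$
By convexity the right-hand side is at least $I(f_t;\hat p_t)$. In the same inequality for $t+1$, we may shrink the indicator to that of $\{J_t=h<J_{t+1}\}$, which is also determined by $x_1,\dots,x_h$. Consequently,
$$I(f_t;\hat p_t)\le\log(4/\varepsilon),\qquad I(f_t^+;\hat p_{t+1})\le\log(4/\varepsilon). \tag{10}$$

Consider the potential $\Psi_t=\mathrm{KL}(\mu_t\|\nu_t)$, and write $\nu_t'=\mathbb 1_{s_1}+(z_t\wedge c_t)\hat p_t$. By line 7, (1) and the log-sum inequality,
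$$\begin{aligned}\Psi_{t+1}&\le\mathrm{KL}(\mu_t\|\nu_t')+\mathrm{KL}\big(\mu_{t+1}-\mu_t\,\big\|\,\tfrac1Hz_t\hat p_{t+1}\big)\\&\le\mathrm{KL}(\mu_t\|\nu_t')+\mathrm{KL}(\phi_t^+\|z_t)+I(f_t^+;\hat p_{t+1})+\log H .\end{aligned}$$
We add $\mathrm{KL}(\phi_t^-\|z_t)$ to both sides and apply Lemma 1, which is permitted by (9). With (10) this gives
$$\Psi_{t+1}+\mathrm{KL}(\phi_t^-\|z_t)\le\Psi_t+\mathrm{KL}(\phi_t\|w_t)+\log\frac{16H}{\varepsilon^2}+2 .$$
Since $\Psi_1=0$ and $\mathrm{KL}(\phi_t\|w_t)<\infty$ by (9), all terms are finite by induction. Moreover, $u\log(u/v)\ge-v/e$ implies $\Psi_{W+1}\ge-H\ge-W$. Summing over $t$ yields
$$\sum_{t=1}^W\Big(\mathrm{KL}(\phi_t^-\|z_t)-\mathrm{KL}(\phi_t\|w_t)\Big)\le W\log\frac{16e^3H}{\varepsilon^2}. \tag{11}$$

### B.5 Conclusion

By (9), $\mathrm{KL}(\phi_t\|w_t)\le\log(4C/\varepsilon)$. By the log-sum inequality and Lemma 3,
$$\mathrm{KL}(\phi_t^-\|z_t)\ge|\phi_t^-|\log\big(b^6|\phi_t^-|\big)\ge6|\phi_t^-|\log b-1 .$$
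We insert both bounds in (11) and use (8), $H\le C$ and $W\le2H$ to obtain
$$6(W-H+1)\log b\le W\log\frac{64e^4CH}{\varepsilon^3}\le6H\log\frac{20C}\varepsilon .$$
This contradicts the definition of $W$ in (2). Hence the output is $\varepsilon$-accurate. ∎

Corollary 1 follows, since its assumption means $\log b\ge\eta^{-1}\log(20C/\varepsilon)$.

## Appendix C: Proof of Theorem 2

The assumption implies (5), and Lemma 2 holds with the same proof. We check (a)–(d) for the sets defined by (3).

Property (a) holds as $\beta_p\le1$. For $x\in G_{<t}$, (3) and Lemma 2 give $g_t(x)^2\le10b^{-20}$. This implies (b) and (c), because $c_t$ vanishes outside $G_{<t}$ and the masses involved are at most $3H$. For (d), apply Definition 3 to the single vector $\hat\omega_t/H$ with $\lambda=b^{-28}$. Markov's inequality and Lemma 2 give
$$\omega_t(G_t^c)\le Hd\,(1+28\log b)\,b^{-8}+H\xi\le b^{-6}/4,$$
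where we used $Hd\le b/20$ and $b\ge20$.

Thus Lemma 3 holds, and if the output is not $\varepsilon$-accurate, so do (8), (9) and (11). By Lemma 3, the second term of $w_{t+1}$ in (4) equals $\frac12b^6z_t\mathbb 1_{G_t^c}$. Further, $\phi_{t+1}$ is the sum of $\phi_t^-$ and a nonnegative vector of mass $|\phi_t^+|$, which by (9) is at most $(4/\varepsilon)\beta_{\hat p_{t+1}}$. So (1) gives
$$\mathrm{KL}(\phi_{t+1}\|w_{t+1})\le\mathrm{KL}(\phi_t^-\|z_t)-6|\phi_t^-|\log b+|\phi_t^+|\log\frac{4C}\varepsilon+\log2 .$$
The term $\log C$ is now charged only when the pointer advances.

We sum over $t\le W$ and use $\mathrm{KL}(\phi_1\|w_1)\le\log(4C/\varepsilon)$ and $\mathrm{KL}(\phi_{W+1}\|w_{W+1})\ge0$. With (8) and (11),
$$6(W-H+1)\log b\le H\log\frac{4C}\varepsilon+W\log\frac{32e^3H}{\varepsilon^2}.$$
The last logarithm is at most $3\log b$. Applying this to $W-H$ of its $W$ copies leaves
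$$3(W-H+1)\log b\le H\log\frac{128e^3CH}{\varepsilon^3}\le3H\log\frac{20C}\varepsilon,$$
which again contradicts (2). ∎

## Appendix D: Proof of Theorem 3

We may assume $T>W+H$. The agents run the algorithm of Theorem 2 and wait until step $W+H$, when all of them are back in $s_1$. Let $\mathcal P_0$ be the set of models in $\mathcal P$ for which the output is $\varepsilon$-accurate.

The agents then play $n=\lfloor(T-W-H)/H\rfloor$ synchronized episodes. Let $\mathcal P_i$ consist of the models in $\mathcal P_0$ whose log-likelihood on the first $i-1$ of these episodes is within $L$ of the maximum over $\mathcal P$. In episode $i$, agent $\alpha$ chooses a model in $\mathcal P_i$ and a policy $\pi_i^\alpha$ that jointly maximize the value of its task, and plays $\pi_i^\alpha$. If $\mathcal P_i$ is empty, it plays arbitrarily. The steps outside these episodes cost at most $W+2H$ per agent.

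For $p'\in\mathcal P$, let $\Lambda_i$ be the likelihood ratio of $p'$ to $p$ on the first $i-1$ episodes, and put
$$Z_i=\sum_{j<i}\sum_\alpha\mathrm{Hel}^2\big(P_p^{\pi_j^\alpha},P_{p'}^{\pi_j^\alpha}\big).$$
Both $\Lambda_i$ and $\sqrt{\Lambda_i}\,e^{Z_i/2}$ are nonnegative supermartingales starting at $1$. By the maximal inequality, with probability at least $1-\delta$ both stay below $e^L$ for all $i$ and $p'$. Assume this event and $p\in\mathcal P_0$. Then $p\in\mathcal P_i$ for all $i$, and every $p'\in\mathcal P_i$ has $\Lambda_i\ge e^{-L}$ and hence $Z_i\le3L$.

Put $u_i(x)=\frac1{\aleph T}\sum_\alpha P_p^{\pi_i^\alpha}(x)$ and $\lambda=12HL/(\aleph T)\le1$. By (6), the function $g\in\mathcal G$ that compares $p$ with any $p'\in\mathcal P_i$ satisfies $\sum_{j<i}\langle u_j,g^2\rangle\le\lambda$. Let $\sigma_i(x)$ be the maximum appearing in Definition 3. Then $\sum_i\langle u_i,\sigma_i\rangle\le d\log(\aleph T)$.

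By optimism, the suboptimality of a policy $\pi$ chosen together with the model $p'$ is at most
$$H\,\mathrm{TV}(P_p^\pi,P_{p'}^\pi)\le H\min\Big\{2\varepsilon,\ \sum_xP_p^\pi(x)g(x)\Big\}.$$
There are at most $2d\log(\aleph T)$ episodes with $\langle u_i,\sigma_i\rangle>1/2$. By the choice of $\varepsilon$, together they cost at most $H$ per agent.

In every other episode, $\langle u_i,g^2\rangle\le\frac12(2\lambda+\langle u_i,g^2\rangle)$. Hence $\langle u_i,g^2\rangle\le2\lambda$ and $g(x)^2\le4\lambda\sigma_i(x)$. By Cauchy–Schwarz, the total cost of these episodes is at most
$$H\aleph T\sum_i\big\langle u_i,\sqrt{4\lambda\sigma_i}\big\rangle\le H\aleph T\sqrt{4\lambda d\log(\aleph T)}\le7\sqrt{H^3d\,\aleph T\,L\log(\aleph T)} .$$
The two failure events add at most $2\delta\aleph T\le2\aleph H$ to the expectation, which proves the bound. If $b\ge C$, then $20C/\varepsilon\le b^2$, and so $W\le3H$. ∎

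## Appendix E: Proof of Theorem 4

Both classes are deterministic and indexed by a secret word $\theta$, which we draw uniformly. A letter of $\theta$ is *touched* once some agent has played a pair whose transition depends on it. Given all observations, the untouched letters are independent and uniform.

For any two secrets, some policy reaches different final states. So an output is $\varepsilon$-accurate for at most one secret. If the last letter is untouched after $W$ steps with probability at least $3/4$, the agents therefore fail with probability at least $3/8>1/3$.

**(i)** Each layer after the first has an open and a closed state, and $s_1$ is open. For $\theta\in\mathcal A^H$, action $\theta_h$ leads from the open state of layer $h$ to the next open state. All other pairs lead to the next closed state.

Let $t_h$ be the step at which $\theta_h$ is first touched, and let $u=\lceil\log_A(4\aleph H)\rceil$. We always have $t_{h+1}\ge t_h+1$. If $t_{h+u}=t_h+u<\infty$, then some agent that played in layer $h$ at step $t_h$ has guessed $u$ consecutive letters, each untouched at the time of the guess. This has probability at most $\aleph A^{-u}\le1/(4H)$.

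A union bound over $h=1,1+u,1+2u,\dots$ shows that with probability at least $3/4$,
$$t_H\ge H+\lfloor(H-1)/u\rfloor .$$
Without waiting, every finite $t_h$ is congruent to $h$ modulo $H$, so each of these delays is at least $H$.

**(ii)** A state consists of its layer, a binary word of length at most $k$, and a flag that is initially on. The first $k$ actions write the word, which then remains unchanged. For $\theta\in\{0,1\}^k$ and $j\le k$, the transition from layer $H-k+j$ turns the flag off if the $j$-th letter of the word differs from $\theta_j$. The flag never turns on again.

Each layer has at most $2^{k+1}$ states, so $C\le2^{k+2}H$. Every $g\in\mathcal G$ is constant on the pairs with flag on in each of the last $k$ layers, and vanishes elsewhere. The argument after Definition 3 then gives $d\le k$.

Divide time into windows of $\lceil H/3\rceil\le H-2k$ steps, and let $u=\lceil\log_2(4\aleph H)\rceil$. An agent that touches a letter during a window has completed its word before the window began. Suppose that $j$ letters are touched at the beginning of a window. Touching letter $j+u+1$ within it requires that one of at most $\aleph$ words, all already fixed, agrees with $\theta_{j+1},\dots,\theta_{j+u}$. This has probability at most $\aleph2^{-u}\le1/(4H)$.

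So with probability at least $3/4$, at most $u$ new letters are touched in each of the first $\lfloor(k-1)/u\rfloor$ windows, and $\theta_k$ is still untouched after them. ∎
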